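# ON MESHFREE NUMERICAL DIFFERENTIATION UNDER UNIFORM NOISE: A SELF-CONSISTENT POWER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling and Ye bounded the error of kernel-based numerical derivatives by a noisy power function, in which every observation carries the variance $\delta^2/3$. We keep their model: fixed data points, a target in the native space, and independent noise that is uniform on $[-\delta,\delta]$ with known $\delta$. We show that $\delta^2/3$ can be replaced by $\delta$ times the value of the power function itself. For every kernel and every set of points, a nonlinear estimator obeys the resulting self-consistent bound at each point with absolute constants, in mean square and with exponential tails. A variant of the bound gives the minimax mean squared error on the unit ball of the native space, up to a squared logarithm of the effective dimension. For Sobolev kernels, quasi-uniform points and fixed $\delta$, the bound has exactly the minimax order and improves on every linear estimator by a power of the sample size.

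**1. Introduction.** Derivatives computed from measured values inherit the measurement errors in amplified form. Kernel-based methods suit this task because they accept arbitrary scattered points and come with a computable error indicator, the power function. We study the following problem of Ling and Ye [12].

> *Let $K$ be a symmetric positive definite (SPD) kernel on $\Omega\subset\mathbb R^d$ with native space $\mathcal H_K$, and let $X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\Omega$ and $\delta>0$ be given. Estimate $D^\alpha f(\mathbf x)$, for $f\in\mathcal H_K$, from the data $f_i^\delta=f(\mathbf x_i)+\xi_i$, where the $\xi_i$ are independent and uniform on $[-\delta,\delta]$.*

Write $\mathsf A_X=K(X,X)$ and $\mathbf k_X^\alpha(\mathbf x)=(D_1^\alpha K(\mathbf x,\mathbf x_i))_{i=1}^n$. For a positive diagonal matrix $\Lambda$, put

$$p^\alpha_{X,\Lambda}(\mathbf x)^2:=D_1^\alpha D_2^\alpha K(\mathbf x,\mathbf x)-\mathbf k_X^\alpha(\mathbf x)^T(\mathsf A_X+\Lambda)^{-1}\mathbf k_X^\alpha(\mathbf x).\tag{1.1}$$

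We omit the superscript when $\alpha=\mathbf 0$. The main result of [12], Theorem 3.7, bounds the error of a Tikhonov estimator by a multiple of the *noisy power function* $\sigma^\alpha(\mathbf x)$, which is (1.1) with $\Lambda=\frac{\delta^2}{3}\mathsf I_n$.

Later work gives confidence bounds in terms of $\sigma$ [24], refinements for bounded and other non-Gaussian noise [20, 22], and rates for derivatives [8, 13]. These results concern estimators that are linear in the data. No linear estimator has worst-case mean squared error below $\sigma^\alpha(\mathbf x)^2$ on the unit ball of $\mathcal H_K$. Bounds for adversarial bounded noise, such as [14], cannot tend to zero when $\delta$ is fixed.

It is known, however, that a jump in the noise density permits faster nonlinear estimation. This has been studied for classical smoothness classes with regular or random designs [7, 9], and for finite-dimensional models with constants that depend on the dimension and the design [18, 19, 26]. Our aim is a bound that captures this effect for each native-space function, for an arbitrary kernel and arbitrary points, with absolute constants.

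Section 2 explains the mechanism on a simple example. In Section 3 we show that there are unique positive numbers $\tau_1,\dots,\tau_n$ with

$$\tau_i=p_{X,\Lambda}(\mathbf x_i),\qquad \Lambda=\delta\operatorname{diag}(\tau_1,\dots,\tau_n).\tag{1.2}$$

With this $\Lambda$, we call $\tau^\alpha(\mathbf x):=p^\alpha_{X,\Lambda}(\mathbf x)$ the *self-consistent power function*. Our main result, Theorem 3.4, provides one approximant $\hat s$ such that

$$\mathrm E|D^\alpha f(\mathbf x)-D^\alpha\hat s(\mathbf x)|^2\le\max\{1,\|f\|_{\mathcal H_K}^2\}\,\min\{\sigma^\alpha(\mathbf x),\,32\,\tau^\alpha(\mathbf x)\}^2$$

for all $f\in\mathcal H_K$ and all derivatives that are bounded functionals on $\mathcal H_K$. In Section 4 we prove lower bounds for arbitrary estimators. They determine the minimax mean squared error for every $K$ and $X$ up to a factor of at most $C\log^2(2+n)$. We then work out Sobolev and Gaussian kernels. For the Gaussian kernel used in [12], quasi-uniform points in a Lipschitz domain and fixed $\delta$, the bound of [12] is at least $cn^{-1/2}$, whereas ours is $\mathcal O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

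**2. Linear and Rounded Estimators.** Throughout, $\mathbf x$ and $\alpha$ are such that $u\mapsto D^\alpha u(\mathbf x)$ is bounded on $\mathcal H_K$, with representer $L=D_2^\alpha K(\cdot,\mathbf x)$. This holds in the setting of [12], where $K\in \mathrm C^{2m,1}$ and $|\alpha|<m-d/2$. The class $\operatorname{range}(\Gamma_K)$ used there is $\mathcal H_K$.

Put $a_i:=K(\cdot,\mathbf x_i)/\delta\neq0$ and $V:=\operatorname{span}\{L,a_1,\dots,a_n\}$. We identify $V$ with a Euclidean space with norm $|\cdot|$. Only the projection of $f$ onto $V$ affects the data and $D^\alpha f(\mathbf x)$, so we may assume $f\in V$. Then

$$D^\alpha f(\mathbf x)=L^Tf,\qquad f_i^\delta/\delta=a_i^Tf+\xi_i/\delta .$$

For an SPD matrix $P$ on $V$, write $[z]_P:=(z^TP^{-1}z)^{1/2}$. The symbol $\preceq$ denotes the order of quadratic forms. If $\Lambda=\operatorname{diag}(\lambda_i)$ and $Q=I+\sum_i(\delta^2/\lambda_i)a_ia_i^T$, the Woodbury identity gives

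$$p^\alpha_{X,\Lambda}(\mathbf x)=[L]_Q=\sup\Big\{D^\alpha u(\mathbf x):\ \|u\|_{\mathcal H_K}^2+\sum_i\frac{u(\mathbf x_i)^2}{\lambda_i}\le1\Big\}.\tag{2.1}$$

On the unit ball of $\mathcal H_K$, the worst mean squared error of a linear estimator $\sum_ic_if_i^\delta$ is

$$\Big|L-\delta\sum_ic_ia_i\Big|^2+\frac{\delta^2}3\sum_ic_i^2 .$$

Its minimum is $\sigma^\alpha(\mathbf x)^2$, and the minimizer is the estimator $s_X^{\delta,\alpha}$ of [12]. In particular,

$$\mathrm E|D^\alpha f(\mathbf x)-s_X^{\delta,\alpha}(\mathbf x)|^2\le\max\{1,\|f\|_{\mathcal H_K}^2\}\,\sigma^\alpha(\mathbf x)^2.\tag{2.2}$$

We take (2.2) as the form of [12, Theorem 3.7] to be improved. That theorem is stated without an expectation. However, by Bessel's inequality, the constant constructed in its proof is at least $3\delta^{-2}\sum_i\xi_i^2$ for the realized noise, which is typically close to $n$.

To see why (2.2) is not the best possible bound, consider one observation of a number $\theta$ for which we already have a guess $q$. The following identity is classical, both in unbiased estimation [10] and in dithered quantization [6].

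LEMMA 2.1. *Let $\theta,q\in\mathbb R$, let $\xi$ be uniform on $[-\delta,\delta]$, and let $g$ be the point of $q+2\delta\mathbb Z$ nearest to $\theta+\xi$. Then*

$$\mathrm Eg=\theta,\qquad \mathrm E(g-\theta)^2\le2\delta|\theta-q|,\qquad|g-\theta|\le2\delta .$$

*Proof.* Write $\theta-q=2\delta(k+t)$ with $k\in\mathbb Z$ and $0\le t<1$. Then $g=q+2\delta(k+1)$ with probability $t$, and $g=q+2\delta k$ with probability $1-t$. The mean is $\theta$, and the variance is $4\delta^2t(1-t)\le4\delta^2|k+t|$. Finally, both the noise and the rounding move the value by at most $\delta$. □

Rounding therefore introduces no bias, however poor the guess is, and a good guess removes most of the variance. Suppose, as motivation, that we observe a constant $n$ times and have guesses of accuracy $\tau$. The average of the rounded data has variance about $2\delta\tau/n$. Equating this with $\tau^2$ suggests the accuracy $\delta/n$ in place of $\delta/\sqrt n$. Equation (1.2) is the same balance for a general kernel. The difficulty is that each guess must be formed without the observation that it is used to round.

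**3. Numerical Differentiation by Rounded Data.** We solve (1.2) in Section 3.1. In Section 3.2 we process the points one after another, so that each guess uses earlier data only. In Section 3.3 we show that a suitable order loses only an absolute constant.

**3.1. The Self-consistent Power Function.** For $J\subset\{1,\dots,n\}$ and an SPD matrix $P$, define

$$W_J(P):=\sum_{i\in J}\frac{a_ia_i^T}{[a_i]_P}.$$

This map is increasing in $P$, and $W_J(tP)=\sqrt t\,W_J(P)$ for $t>0$. The fixed point below is a regularized form of the $\ell_1$ Lewis weights [11]. The contraction argument follows Cohen and Peng [2].

LEMMA 3.1. *For every SPD matrix $H$, the equation $P=H+W_J(P)$ has a unique SPD solution $\Phi_J(H)$. Moreover:*

*(a) If $P$ is SPD and $P\preceq H+W_J(P)$, then $P\preceq\Phi_J(H)$. The same holds with both inequalities reversed.*

*(b) $\Phi_J(H)$ is increasing in $H$, and $[a_i]_{\Phi_J(H)}\le1$ for $i\in J$.*

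*Proof.* The iterates $P_0=H$, $P_{k+1}=H+W_J(P_k)$ increase. They stay below $tH$ if $t$ is so large that $H+\sqrt t\,W_J(H)\preceq tH$. Their limit is a solution.

Suppose that $P\preceq H+W_J(P)$ and $Q\succeq H+W_J(Q)$, and let $t$ be minimal with $P\preceq tQ$. If $t>1$, then $P\preceq H+\sqrt t\,W_J(Q)\preceq\sqrt t\,Q$, a contradiction. Hence $P\preceq Q$. This proves uniqueness, (a), and monotonicity in $H$.

Finally, let $P=\Phi_J(H)$ and $i\in J$. Then $P\succeq a_ia_i^T/[a_i]_P$, which implies $[a_i]_P^2\le[a_i]_P$. □

We drop the subscript when $J=\{1,\dots,n\}$. By (2.1), positive numbers $\tau_i$ solve (1.2) exactly when $\tau_i=\delta[a_i]_{\Phi(I)}$. Thus (1.2) has a unique positive solution, and

$$\tau^\alpha(\mathbf x)=[L]_{\Phi(I)},\qquad \tau_i\le\delta .\tag{3.1}$$

We will also use a change of variables. If $B$ is SPD and $a_i,L,H$ are replaced by $Ba_i,BL,BHB$, then $\Phi(H)$ is replaced by $B\Phi(H)B$. The numbers $[a_i]_{\Phi(H)}$ and $[L]_{\Phi(H)}$ do not change.

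**3.2. Numerical Derivatives for a Given Order.** Let $X_k=\{\mathbf x_1,\dots,\mathbf x_k\}$. We construct weights $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and modified data $\mathbf g_k=(g_1,\dots,g_k)^T$, and we set

$$\hat s_k(\mathbf x):=\mathbf k_{X_k}(\mathbf x)^T(\mathsf A_{X_k}+\Lambda_k)^{-1}\mathbf g_k,\qquad\hat\sigma_k^\alpha:=p^\alpha_{X_k,\Lambda_k}.$$

We start from $\hat s_0=0$ and $\hat\sigma_0(\mathbf x)^2=K(\mathbf x,\mathbf x)$. Step $k$ is as follows.

- If $\hat\sigma_{k-1}(\mathbf x_k)\ge\delta/6$, put $\lambda_k=\delta^2/3$ and $g_k=f_k^\delta$.
- Otherwise, put $\lambda_k=2\delta\,\hat\sigma_{k-1}(\mathbf x_k)$, and let $g_k$ be the point of $\hat s_{k-1}(\mathbf x_k)+2\delta\mathbb Z$ nearest to $f_k^\delta$.

The output is $\hat s:=\hat s_n$, with error indicator $\hat\sigma^\alpha:=\hat\sigma^\alpha_n$. The construction can be carried out along with one row-by-row Cholesky factorization of $\mathsf A_X+\Lambda_n$. The weights do not depend on the data, and they are close relatives of the online Lewis weights of [25]. As in the recursion of Rangan and Goyal [19], a rounded observation moves the estimate only if it is inconsistent with it.

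THEOREM 3.2. *For every order of $X$ we have $\hat\sigma^\alpha(\mathbf x)\le\sigma^\alpha(\mathbf x)$, and the following bounds hold.*

*(a) Let $f$ be a random element of $V$, independent of the noise, with $\mathrm Eff^T\preceq MI$ for some $M\ge1$. Then*

$$\mathrm E|D^\alpha f(\mathbf x)-D^\alpha\hat s(\mathbf x)|^2\le M\hat\sigma^\alpha(\mathbf x)^2.$$

*For a fixed $f\in\mathcal H_K$, this holds with $M=\max\{1,\|f\|_{\mathcal H_K}^2\}$.*

*(b) There is an absolute constant $C$ such that, for every fixed $f\in\mathcal H_K$ and $p\ge2$,*

$$\big(\mathrm E|D^\alpha f(\mathbf x)-D^\alpha\hat s(\mathbf x)|^p\big)^{1/p}\le\big(2\|f\|_{\mathcal H_K}+Cp\big)\,\hat\sigma^\alpha(\mathbf x).$$

*Proof.* The first claim follows from (2.1), because $\lambda_k\le\delta^2/3$. With $v_k:=\lambda_k/\delta^2$, the weights satisfy

$$Q_0=I,\qquad r_k=[a_k]_{Q_{k-1}},\qquad v_k=\min\{\tfrac13,2r_k\},\qquad Q_k=Q_{k-1}+\frac{a_ka_k^T}{v_k},\tag{3.2}$$

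and $\hat\sigma^\alpha(\mathbf x)=[L]_{Q_n}$.

Put $e_k:=\hat s_k-f$ and $\zeta_j:=g_j/\delta-a_j^Tf$. We have $\hat s_k=Q_k^{-1}\sum_{j\le k}a_jg_j/(\delta v_j)$. Given $z\in V$, set $u=Q_k^{-1}z$ and $c_j=a_j^Tu/v_j$. Then

$$z^Te_k=-u^Tf+\sum_{j\le k}c_j\zeta_j,\qquad[z]_{Q_k}^2=|u|^2+\sum_{j\le k}c_j^2v_j.\tag{3.3}$$

Let $\mathrm E_{j-1}$ denote expectation given $f,\xi_1,\dots,\xi_{j-1}$. At an unrounded step, $\mathrm E_{j-1}\zeta_j=0$, $\mathrm E_{j-1}\zeta_j^2=v_j$ and $|\zeta_j|\le1$. At a rounded step, $v_j=2r_j$, and Lemma 2.1 gives

$$\mathrm E_{j-1}\zeta_j=0,\qquad\mathrm E_{j-1}\zeta_j^2\le2|a_j^Te_{j-1}|,\qquad|\zeta_j|\le2.\tag{3.4}$$

For (a), we show by induction on $k$ that $\mathrm E(z^Te_k)^2\le M[z]_{Q_k}^2$ for all $z$. The case $k=0$ is the hypothesis. If the claim holds for all indices below $k$, then (3.4) gives $\mathrm E\zeta_j^2\le2\sqrt M\,r_j\le Mv_j$ at each rounded step $j\le k$. The bound $\mathrm E\zeta_j^2\le Mv_j$ also holds at unrounded steps. The terms in the first identity of (3.3) are orthogonal in mean square, so

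$$\mathrm E(z^Te_k)^2\le M|u|^2+M\sum_{j\le k}c_j^2v_j=M[z]_{Q_k}^2 .$$

Taking $k=n$ and $z=L$ proves (a).

For (b), let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Let $M_p$ be the supremum of $\|z^Te_k\|_p$ over $0\le k\le n$ and $[z]_{Q_k}=1$. It is finite because the $\zeta_j$ are bounded. Fix such $k$ and $z$. At a rounded step, the Cauchy–Schwarz inequality gives

$$|c_j|\le[a_j]_{Q_k}/v_j\le r_j/v_j=1/2 .$$

At an unrounded step, (3.3) gives $|c_j|\le\sqrt3$. Hence $|c_j\zeta_j|\le2$ for all $j\le k$. By (3.3), (3.4) and Minkowski's inequality,

$$\Big\|\sum_{j\le k}c_j^2\,\mathrm E_{j-1}\zeta_j^2\Big\|_{p/2}\le\max\{1,M_p\}\sum_{j\le k}c_j^2v_j\le\max\{1,M_p\}.$$

The martingale Rosenthal inequality [17, Theorem 4.1] states that martingale differences $d_j$ satisfy

$$\Big\|\sum_jd_j\Big\|_p\le C_1\Big(\sqrt p\,\Big\|\sum_j\mathrm E_{j-1}d_j^2\Big\|_{p/2}^{1/2}+p\,\big\|\max_j|d_j|\big\|_p\Big)$$

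with an absolute constant $C_1$. Since $|u|\le1$, we obtain

$$M_p\le|f|+C_1\sqrt{p\,(1+M_p)}+2C_1p\le|f|+\tfrac12(1+M_p)+\big(\tfrac12C_1^2+2C_1\big)p .$$

Solving for $M_p$ proves (b). □

**3.3. Choice of the Order.** The weights (1.2) use all points, whereas the weights (3.2) use only earlier points. To compare them we need the following theorem of Marcus, Spielman and Srivastava [15, Corollary 1.5].

*If $\sum_ib_ib_i^T=I$ and $|b_i|^2\le\varepsilon$ for all $i$, then the indices can be split into two sets, on each of which the sum of the $b_ib_i^T$ has norm at most $(2^{-1/2}+\varepsilon^{1/2})^2$.*

The statement extends to $\sum_ib_ib_i^T\preceq I$ by adjoining short vectors that complete the sum to $I$. Repeated splitting of this kind was used for sampling problems in [3, 16]. Here the square root in $W_J(tP)=\sqrt t\,W_J(P)$ prevents the losses from accumulating.

THEOREM 3.3. *There is an order of $X$, depending only on $K$, $X$ and $\delta$, for which $\hat\sigma^\alpha(\mathbf x)\le32\,\tau^\alpha(\mathbf x)$ for all $\mathbf x$ and $\alpha$.*

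*Proof.* Both $Q_n$ and $\Phi(I)$ act as the identity on the orthogonal complement of $\operatorname{span}\{a_i\}$. We may therefore work on this span, which does not involve $L$. Put $\varepsilon=1/40$ and $\kappa=1/1024$. We prove by induction on $\#J$ that every index set $J$ has an order for which the recursion (3.2), run over $J$, ends with a matrix $Q\succeq\kappa\,\Phi_J(I)$.

Let $P=\Phi_J(I)$, $w_i=[a_i]_P$ and $J_0=\{i\in J:w_i>\varepsilon\}$. Whatever the order,

$$1/v_i\ge3\ge3\varepsilon/w_i\qquad(i\in J_0).\tag{3.5}$$

If $J_0=J$, which includes the empty case, then $Q\succeq3\varepsilon P\succeq\kappa P$.

Otherwise, consider $b_i=w_i^{-1/2}P^{-1/2}a_i$ for $i\in J\setminus J_0$. These vectors satisfy $|b_i|^2=w_i\le\varepsilon$ and $\sum b_ib_i^T\preceq I$. Since $(2^{-1/2}+40^{-1/2})^2<3/4$, there is a partition $J\setminus J_0=J_1\cup J_2$ with

$$W_{J_1}(P)\preceq\tfrac34P,\qquad W_{J_2}(P)\preceq\tfrac34P.\tag{3.6}$$

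Label the parts so that $J_2\ne\emptyset$, and put $J'=J_0\cup J_1$. Then

$$I+W_{J'}(P/16)\succeq\tfrac14\big(I+W_{J'}(P)\big)=\tfrac14\big(P-W_{J_2}(P)\big)\succeq P/16 .$$

Lemma 3.1(a) gives $\Phi_{J'}(I)\succeq P/16$.

Order $J'$ by the induction hypothesis and append $J_2$ in any order. Once $J'$ has been processed, the current matrix in (3.2) dominates $\kappa P/16$. Hence $v_i\le2r_i\le8w_i/\sqrt\kappa$ for $i\in J_2$. Using (3.5), the inequality $\sqrt\kappa/8\le3\varepsilon$, and then (3.6), we get

$$Q\succeq I+3\varepsilon W_{J_0}(P)+\frac{\sqrt\kappa}8W_{J_2}(P)\succeq\frac{\sqrt\kappa}8\big(P-W_{J_1}(P)\big)\succeq\frac{\sqrt\kappa}{32}P=\kappa P .$$

This completes the induction. The theorem follows from (3.1). □

THEOREM 3.4. *Let $K$ be SPD, let $X$ be a fixed finite set, and let the noise be independent and uniform on $[-\delta,\delta]$. Construct $\hat s$ in the order of Theorem 3.3. Then, for every $f\in\mathcal H_K$ and every $\mathbf x,\alpha$ for which $u\mapsto D^\alpha u(\mathbf x)$ is bounded on $\mathcal H_K$,*

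$$\mathrm E|D^\alpha f(\mathbf x)-D^\alpha\hat s(\mathbf x)|^2\le\max\{1,\|f\|_{\mathcal H_K}^2\}\,\min\{\sigma^\alpha(\mathbf x),\,32\,\tau^\alpha(\mathbf x)\}^2 .$$

*For each such $f,\mathbf x,\alpha$ and each $0<\eta<1$, with probability at least $1-\eta$,*

$$|D^\alpha f(\mathbf x)-D^\alpha\hat s(\mathbf x)|\le C\big(\|f\|_{\mathcal H_K}+\log(2/\eta)\big)\min\{\sigma^\alpha(\mathbf x),\tau^\alpha(\mathbf x)\},$$

*where $C$ is an absolute constant.*

*Proof.* Combine Theorems 3.2 and 3.3. For the second bound, apply Markov's inequality to the moment of order $p=\max\{2,\log(1/\eta)\}$. □

We used [15] only as an existence theorem. For computation, one can take $\varepsilon=1/(8\log4n)$ and split by independent random signs. Since $\sum_i(b_ib_i^T)^2\preceq\varepsilon I$, the tail bound for matrix Rademacher series [23, Theorem 4.1] gives

$$\Pr\Big(\Big\|\sum_i\pm\, b_ib_i^T\Big\|\ge\tfrac12\Big)\le2ne^{-1/(8\varepsilon)}=\tfrac12 .$$

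Thus (3.6), which can be checked, holds after at most two trials on average. The same induction then works with $\kappa=\min\{1/1024,\,3\varepsilon/4\}$. In Theorem 3.3, the constant $32^2$ becomes at most $\max\{1024,\,11\log4n\}$.

**4. Identifying the Optimal Error.** We now allow every measurable function $T$ of the data as an estimator. Define the effective dimension $N$ and its logarithm $\ell$ by

$$N:=\delta^{-1}\sum_{i=1}^n\tau_i\le n,\qquad\ell:=\log(2+N).$$

Put $F(H):=[L]_{\Phi(H)}^2$, which decreases in $H$. The lower bounds rest on the stability of $F$ when one point receives a random extra weight.

LEMMA 4.1. *If $H\succeq I$, then*

$$\sum_{i=1}^n\int_0^1\Big(F(H)-F\big(H+\rho^{-2}a_ia_i^T\big)\Big)\,\mathrm d\rho\le322\,\ell\,F(H).$$

*Proof.* We may assume $L\neq0$. Let $w_j=[a_j]_{\Phi(H)}$. By Lemma 3.1(b), $w_j\le1$ and $\sum_jw_j\le N$. Change variables so that $\Phi(H)=I$, and normalize $|L|=1$. Then $a_j=w_ju_j$ with unit vectors $u_j$, and

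$$H+\sum_jw_ju_ju_j^T=I.\tag{4.1}$$

Fix $i$ and $\rho$. Define $t>0$ by $2t+t^2=w_i^2/\rho^2$, and put

$$H'=H+(2t+t^2)u_iu_i^T,\qquad P'=\Phi(H').$$

By (4.1),

$$H'+W\big((1+2t)^2I\big)\preceq(1+4t+t^2)I\preceq(1+2t)^2I .$$

Lemma 3.1 therefore gives $I\preceq P'\preceq(1+2t)^2I$. For a unit vector $z$, put $y(z):=[z]_{P'}^{-1}-1\in[0,2t]$. The equation for $P'$ reads

$$P'=I+(2t+t^2)u_iu_i^T+Y,\qquad Y:=\sum_jw_j\,y(u_j)\,u_ju_j^T\preceq2tI .$$

We claim that, with $c=z^Tu_i$,

$$y(z)\le\tfrac34\,z^TYz+20\,t\,c^2.\tag{4.2}$$

If $c^2\ge1/10$, this follows from $y(z)\le2t$. In the remaining cases we use the Cauchy–Schwarz inequality in the form

$$1+2y(z)\le(1+y(z))^2\le\frac{v^TP'v}{(v^Tz)^2}.$$

If $t\le1$, the choice $v=z$ gives $2y(z)\le3tc^2+z^TYz$. If $t>1$ and $c^2<1/10$, take $v=z-cu_i$. Then $v\perp u_i$, $v^Tz=|v|^2=1-c^2$, and

$$v^TYv\le\tfrac65z^TYz+6c^2u_i^TYu_i\le\tfrac65z^TYz+12tc^2 .$$

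Hence

$$1+2y(z)\le\frac1{1-c^2}+\frac{v^TYv}{(1-c^2)^2}\le1+\tfrac32z^TYz+16\,tc^2 .$$

This proves (4.2).

Now let $i$ and $\rho$ vary. Put $\rho_i=w_i/(2+N)$. Since $t\le\min\{w_i/\rho,\ w_i^2/(2\rho^2)\}$, we have

$$\int_{\rho_i}^1t\,\mathrm d\rho\le w_i\big(\ell+\tfrac12\big)\le2\ell w_i .$$

Define $\bar y(z)=\sum_i\int_{\rho_i}^1y(z)\,\mathrm d\rho$ and $S=\sup_{|z|=1}\bar y(z)$, which is finite because $y\le2t$. Integrating and summing (4.2), and using (4.1), we find

$$\bar y(z)\le\tfrac34\sum_jw_j(z^Tu_j)^2\,\bar y(u_j)+40\ell\sum_iw_i(z^Tu_i)^2\le\tfrac34S+40\ell .$$

Thus $S\le160\ell$. The integrand in the lemma equals $1-(1+y(L))^{-2}\le\min\{1,2y(L)\}$. The total is therefore at most $\sum_i\rho_i+2S\le1+320\ell\le322\ell$. □

LEMMA 4.2. *Let $f\in V$ be random and independent of the noise. Suppose that its coordinates in some orthonormal basis are independent, and are either all standard normal or all of density $\cos^2(\pi z/2)$ on $[-1,1]$. Then every estimator $T$ satisfies*

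$$\mathrm E(T-L^Tf)^2\ge c\,\ell^{-2}F(I)$$

*with an absolute constant $c>0$.*

*Proof.* We first write the noise as a mixture of smooth distributions. Choose $\varphi\in \mathrm C_c^\infty(\mathbb R)$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)^2=1$, and put

$$\varphi_k(z)=\varphi\Big(\log_2\frac{1+z}{1-z}-k\Big),\qquad|z|<1 .$$

A change of variables shows that $\int\varphi_k^2\asymp2^{-|k|}$ and $\int(\varphi_k')^2\le C2^{|k|}$. We may generate $\xi_i/\delta$ by drawing a label $k$ with probability $\frac12\int\varphi_k^2$, and then drawing from the density $\varphi_k^2/\int\varphi_k^2$. The Fisher information $\mathcal I_i$ of this density is $4\int(\varphi_k')^2/\int\varphi_k^2\le C4^{|k|}$. Thus the $\mathcal I_i$ are independent, and $\Pr(\mathcal I_i>s)\le(C_0/s)^{1/2}$ for an absolute constant $C_0$. In other words, they are stochastically dominated by $C_0U_i^{-2}$, where the $U_i$ are independent and uniform on $(0,1)$.

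Condition on the labels. The van Trees inequality [5] bounds the mean squared error from below by $L^T\mathcal J^{-1}L$, where $\mathcal J$ is the sum of the Fisher information matrices of the prior and of the observations. Here $\mathcal J\preceq\pi^2I+\sum_i\mathcal I_ia_ia_i^T$. Averaging over the labels gives

$$\mathrm E(T-L^Tf)^2\ge c\,\mathrm E[L]_G^2,\qquad G:=I+\sum_iU_i^{-2}a_ia_i^T.\tag{4.3}$$

Next put $\eta=1/(1288\ell)$ and

$$\mathcal E=\{i:U_i<\eta\},\qquad H_{\mathcal E}=I+\sum_{i\in\mathcal E}(U_i/\eta)^{-2}a_ia_i^T .$$

By Lemma 3.1(b),

$$\eta^2G\preceq H_{\mathcal E}+\sum_{i=1}^na_ia_i^T\preceq H_{\mathcal E}+W(\Phi(H_{\mathcal E}))=\Phi(H_{\mathcal E}).$$

Hence $[L]_G^2\ge\eta^2F(H_{\mathcal E})$.

Given $\#\mathcal E=k\le n/2$, build $H_{\mathcal E}$ from $I$ by adding its terms in random order. At each step the new index is uniform among at least $n/2$ remaining indices, and $U_i/\eta$ is an independent uniform variable on $(0,1)$. All terms in Lemma 4.1 are nonnegative, and $F(H)\le F(I)$ for $H\succeq I$. So the expected decrease of $F$ in one step is at most $644\,\ell F(I)/n$. Therefore

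$$\mathrm E\big(F(H_{\mathcal E})\,\big|\,\#\mathcal E=k\big)\ge(1-644\,\ell k/n)\,F(I).$$

This also holds for $k>n/2$, where the right side is not positive. Since $\mathrm E\,\#\mathcal E=\eta n$, we get $\mathrm EF(H_{\mathcal E})\ge F(I)/2$. The claim follows from (4.3). □

We turn to the minimax error

$$R^\alpha(\mathbf x):=\inf_T\sup_{\|f\|_{\mathcal H_K}\le1}\mathrm E|T-D^\alpha f(\mathbf x)|^2 .$$

For an SPD matrix $\Gamma$ on $V$, the number $F(\Gamma^{-1})$ is the squared self-consistent power function of the vectors $\Gamma^{1/2}a_i$ and $\Gamma^{1/2}L$. Define

$$\tau_*^\alpha(\mathbf x)^2:=\sup\big\{F(\Gamma^{-1}):\ \Gamma\text{ is SPD on }V,\ \operatorname{tr}\Gamma\le1\big\}.$$

Since these matrices satisfy $\Gamma\preceq I$, we have $\tau_*^\alpha(\mathbf x)\le\tau^\alpha(\mathbf x)$. The next proof follows the hardest-hyperrectangle approach of Donoho, Liu and MacGibbon [4] for Gaussian noise. It applies here because Theorem 3.2(a) uses only second moments of $f$.

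THEOREM 4.3. *Under the assumptions of Theorem 3.4, there is an absolute constant $c>0$ such that*

$$\frac{c}{\log^2(2+N)}\,\tau_*^\alpha(\mathbf x)^2\le R^\alpha(\mathbf x)\le2048\,\tau_*^\alpha(\mathbf x)^2 .$$

*Proof.* Let $\Gamma$ be SPD with $\operatorname{tr}\Gamma\le1$. Put $f=\Gamma^{1/2}z$, where $z$ has independent coordinates of density $\cos^2(\pi\,\cdot/2)$ on $[-1,1]$ in an eigenbasis of $\Gamma$. Then $|f|^2\le\operatorname{tr}\Gamma\le1$. Apply Lemma 4.2 to $z$, with the vectors $\Gamma^{1/2}a_i$ and $\Gamma^{1/2}L$. Their effective dimension is $\sum_i[a_i]_{\Phi(\Gamma^{-1})}\le N$. Hence $R^\alpha(\mathbf x)\ge c\,\ell^{-2}F(\Gamma^{-1})$, which proves the lower bound.

For the upper bound, note that the data lie in a fixed bounded set and that estimators may be truncated to $[-|L|,|L|]$. Such estimators form a convex, weakly compact subset of $L^2$ of that set. Each risk is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem [21], $R^\alpha(\mathbf x)$ is the supremum of the Bayes risks over finitely supported priors on the unit ball of $V$.

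For such a prior, put

$$\Gamma=\tfrac12\big(\mathrm Eff^T+I/\dim V\big).$$

Then $\operatorname{tr}\Gamma\le1$, and $z=\Gamma^{-1/2}f$ satisfies $\mathrm Ezz^T\preceq2I$. The proofs of Theorems 3.2(a) and 3.3 apply to any nonzero vectors $a_i$ and any $L$. Applied to $z$, $\Gamma^{1/2}a_i$ and $\Gamma^{1/2}L$, they bound the Bayes risk by $2\cdot1024\,F(\Gamma^{-1})$. □

The estimator that attains this upper bound may depend on $\mathbf x$ and $\alpha$. The single estimator of Theorem 3.4 is nearly optimal for the criterion used in [12], namely the mean squared error under the kernel-based probability measure $\mathbb P_K$. Indeed, that criterion amounts to taking $f$ standard normal in $V$. Our estimator then has error at most $1024\,\tau^\alpha(\mathbf x)^2$, and by Lemma 4.2 every estimator has error at least $c\,\ell^{-2}\tau^\alpha(\mathbf x)^2$.

**4.1. Examples.** Let $\Omega$ be the closure of a bounded Lipschitz domain, and let $h$ be the fill distance of $X$. Constants may now depend on $K$, $\Omega$ and $m$.

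COROLLARY 4.4. *Suppose that $\mathcal H_K$ embeds continuously in the Sobolev space $\mathcal H^m(\Omega)$, and that $|\alpha|<\nu:=m-d/2$. If $h$ and $\delta h^d$ are sufficiently small, then*

$$\tau^\alpha(\mathbf x)\le C\Big(h^{\nu-|\alpha|}+(\delta h^d)^{\frac{\nu-|\alpha|}{\nu+d}}\Big),\qquad\mathbf x\in\Omega.\tag{4.4}$$

*Suppose in addition that $\mathcal H_K=\mathcal H^m(\Omega)$ with equivalent norms, that the points are quasi-uniform, and that $\delta$ is fixed. Then, as $n\to\infty$,*

$$\tau^\alpha(\mathbf x)\asymp R^\alpha(\mathbf x)^{1/2}\asymp n^{-\frac{\nu-|\alpha|}{\nu+d}},\qquad\sigma^\alpha(\mathbf x)\ge c\,n^{-\frac{\nu-|\alpha|}{2\nu+d}},$$

*with constants that also depend on $\delta$ and the mesh ratio.*

*Proof.* We use the sampling inequality [1, Theorem 4.1]. If a finite set $Z\subset\Omega$ has fill distance at most $r\le r_0$, then

$$|D^\alpha u(\mathbf x)|\le Cr^{-|\alpha|}\big(r^\nu\|u\|_{\mathcal H^m(\Omega)}+\max_Z|u|\big).$$

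Here $Z$ is first thinned, if necessary, so that its fill distance is comparable to $r$.

Let $t=\max_i\tau_i$, and let $u$ be admissible in (2.1) for the weights (1.2). Then $\|u\|_{\mathcal H_K}\le1$ and $\sum_iu(\mathbf x_i)^2\le\delta t$. By the cone condition, there is a constant $C_2$ such that, for $C_2h\le r\le r_0$, each ball of radius $r$ centered in $\Omega$ contains at least $c(r/h)^d$ data points. One of them satisfies $u(\mathbf x_i)^2\le C\delta t(h/r)^d$. The points with this property have fill distance at most $r$. Therefore

$$\tau^\alpha(\mathbf x)\le Cr^{-|\alpha|}\Big(r^\nu+\sqrt{\delta t(h/r)^d}\Big).$$

Choose $r=\max\{C_2h,(\delta h^d)^{1/(\nu+d)}\}$, so that $\delta(h/r)^d\le r^\nu$. The case $\alpha=\mathbf 0$ at the data points gives $t\le C(r^\nu+\sqrt{tr^\nu})$, and hence $t\le Cr^\nu$. Substituting this back proves (4.4).

For the lower bounds, take $\psi\in \mathrm C_c^\infty(\mathbb R^d)$ with $D^\alpha\psi(0)=1$, and put $u_r=c\,r^\nu\psi((\cdot-\mathbf x)/r)$ for $h\le r\le1$. For small $c$ we have $\|u_r\|_{\mathcal H_K}\le1$. By quasi-uniformity, $h\asymp n^{-1/d}$, and the support of $u_r$ contains at most $Cnr^d$ data points.

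If $r$ is a small multiple of $n^{-1/(\nu+d)}$, the laws of the data under $f=0$ and $f=u_r$ have total variation distance at most $\sum_i|u_r(\mathbf x_i)|/(2\delta)\le1/2$. The two-point bound then gives

$$R^\alpha(\mathbf x)\ge\tfrac18\,|D^\alpha u_r(\mathbf x)|^2\ge c\,r^{2(\nu-|\alpha|)}.$$

Since $R^\alpha(\mathbf x)\le1024\,\tau^\alpha(\mathbf x)^2$ by Theorem 3.4, the stated orders follow from (4.4).

If $r=n^{-1/(2\nu+d)}$, then $\sum_iu_r(\mathbf x_i)^2\le C$, and (2.1) gives $\sigma^\alpha(\mathbf x)\ge c\,r^{\nu-|\alpha|}$. □

*Example 1: Sobolev kernels.* Take $d=2$, $m=4$ and first derivatives, with quasi-uniform points and fixed $\delta$. On the unit ball, every linear estimator has worst root mean squared error at least $cn^{-1/4}$. The estimator of Theorem 3.4 attains $n^{-2/5}$, which is optimal. The exponent in Corollary 4.4 has the form familiar from regression with irregular errors [7, 9]. Here it follows from a bound that is valid for every set of points.

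*Example 2: Gaussian kernels.* For fixed $\theta>0$, the native space of $\exp(-\theta^2\|\mathbf x-\mathbf y\|_2^2)$ embeds in $\mathcal H^m(\Omega)$ for every $m$. For quasi-uniform points and fixed $\delta$ and $\alpha$, (4.4) with large $m$ gives $\tau^\alpha(\mathbf x)=\mathcal O(n^{-1+\varepsilon})$ for every $\varepsilon>0$. Testing (2.1) with a multiple of one fixed $u$ with $D^\alpha u(\mathbf x)\neq0$ gives $\sigma^\alpha(\mathbf x)\ge cn^{-1/2}$.

**5. Conclusions.** The noisy power function of [12] is the best worst-case bound for linear estimators, but uniform noise allows smaller errors. Rounding each observation against the current prediction leads to the self-consistent power function (1.2). The resulting pointwise bound holds for every native-space function, with constants independent of the kernel, the dimension, the points, the noise level and the derivative. Its variant $\tau_*^\alpha$ determines the minimax mean squared error up to a factor $C\log^2(2+N)$.

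We have not determined the best possible form of this logarithmic factor. The results also rely on points fixed in advance and on an exactly uniform noise law with known $\delta$, which is what makes the rounding unbiased. Extending them to an unknown noise level, and to a shape parameter selected from the data, is left open.
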